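# Nonlinear Spherical Deconvolution for Superpositions of Radial Splines

Claude

*Autonomous unpublished manuscript*

We ask how much can be gained over the mollifier estimators of Hielscher and Quellmalz if the unknown function is, like their test function, a superposition of even radial splines. The sum of the absolute weights is bounded, and the data are $M$ point values of the transform with Gaussian noise. For the Funk–Radon transform and quadratic splines, the minimax mean square error of linear estimators with fixed nodes has the order $M^{-5/8}$. That of arbitrary estimators has the order $M^{-7/10}(\log M)^{3/10}$. The latter lower bound holds even for sequentially chosen nodes and has an explicit constant, which is attained on spherical designs up to a factor smaller than $1.46$. For splines of degree $k\ge1$ and operators of ill-posedness $\beta\neq k+\frac12$, we determine the exact order for fixed nodes. For $\beta=k+\frac12$, which includes the cosine transform with quadratic splines, our bounds differ by a factor $\sqrt{\log M}$.

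**Math Subject Classifications.** 62G05, 62C20, 44A12, 45Q05, 41A30.

**Keywords and Phrases.** Funk–Radon transform, spherical deconvolution, radial splines, nonlinear estimation, minimax risk, Pinsker's constant.

## 1 Introduction

An even function on the sphere $\mathbb S^2$ is determined by its mean values along great circles,
$$\mathcal Ff(\boldsymbol\xi)=\frac1{2\pi}\int_{\boldsymbol\eta\cdot\boldsymbol\xi=0}f(\boldsymbol\eta)\,\mathrm d\boldsymbol\eta ,$$
as Funk [7] showed in 1913. This Funk–Radon transform and the cosine transform $\mathcal Cf(\boldsymbol\xi)=\int_{\mathbb S^2}|\boldsymbol\xi\cdot\boldsymbol\eta|f(\boldsymbol\eta)\,\mathrm d\boldsymbol\eta$ are the standard examples of Fourier multiplication operators $\mathcal M$. For the recovery of $f$ from data
$$g_m=\mathcal Mf(\boldsymbol\xi_m)+\varepsilon_m,\qquad m=1,\dots,M,\tag{1.1}$$
Louis et al. [14] used mollifiers. Hielscher and Quellmalz [10] found the asymptotically optimal mollifiers for Sobolev balls. Their minimax error has the form of Pinsker's constant [16], which in the white noise model cannot be improved by nonlinear estimators.

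The numerical experiments in [10] use a function with more structure, namely a sum
$$f(\boldsymbol\xi)=\sum_jc_j\,(|\boldsymbol\zeta_j\cdot\boldsymbol\xi|-h_j)_+^k,\qquad\boldsymbol\zeta_j\in\mathbb S^2,\quad h_j\in[0,1],\tag{1.2}$$
of radial splines of degree $k=2$. In [10, Section 4.4] the authors suggest that a nonlinear method might perform better on it. We determine how far such an improvement can go. Our class $\mathcal V(S)$ is the closure of the sums (1.2), of any length, with $\sum_j|c_j|\le S$. Throughout, the $\varepsilon_m$ are independent $\mathcal N(0,\sigma^2)$ variables, and the symbol of $\mathcal M$ decays like $n^{-\beta}$ in the sense of (2.1).

For linear estimators, $\mathcal V(S)$ turns out to be as hard as a Sobolev ball of order $k+\frac12$. For arbitrary estimators and $\beta<k+\frac12$, it is as hard as a Sobolev ball of order $k+\frac32$ *whose radius grows like $\sqrt{\log M}$*. For $\mathcal M=\mathcal F$ and $k=2$, the minimax error $R_M$ satisfies
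$$1-o(1)\le\frac{R_M}{\frac13\left(\frac{14\pi^2\sigma^2}{13M}\right)^{7/10}\left(32S^2\log M\right)^{3/10}}\le1.46+o(1).\tag{1.3}$$

That nonlinear estimators can beat linear ones in inverse problems goes back to Donoho [5]. For needlet thresholding in spherical density deconvolution see [12], and for total variation classes, with rates up to logarithms, see [4]. The sums (1.2) are also shallow neural networks with activation $t_+^k$. On the unit ball of $\mathbb R^d$, Siegel and Xu [18] determined the metric entropy of the corresponding classes. For $k=1$, Parhi and Nowak [15] studied direct regression and showed that linear methods are suboptimal. On the planar disc the resulting minimax rate is $M^{-5/7}$, without a logarithm, cf. [21]. On the sphere, the case $k=1$, $\beta=0$ of our results gives $M^{-5/7}(\log M)^{2/7}$.

The logarithm appears because the splines depend on three parameters, while the sphere has dimension two. At frequency $\lambda$, about $\lambda^3$ distinguishable splines lie in a space of dimension about $\lambda^2$. That such redundancy can enlarge a convex hull by the square root of a logarithm is familiar from the work of Gluskin [8]. We compute this enlargement with its exact constant and turn it into bounds for the risk.

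In Section 2 we study the splines and prove Theorem 2.8, which gives the asymptotically minimal total weight needed to represent a Gaussian random polynomial. Section 3 treats the statistical problem. The main lower bound is Theorem 3.3. In Theorem 3.5 we show that projecting the hyperinterpolated data onto a convex set gives the optimal order for $\beta\ne k+\frac12$. Theorem 3.6 provides the constant in the upper bound for $\beta<k+\frac12$, and Corollary 3.7 specializes the results to $\mathcal F$ and $\mathcal C$. We determine neither the exact constant in (1.3) nor the power of the logarithm for $\beta=k+\frac12$.

## 2 Approximation on the Sphere

### 2.1 Spherical harmonics and Fourier multiplication operators

We work with real, even functions, so **the degree $n$ always runs through the even nonnegative integers**. We put $\bar n=n+\frac12$. Let $Y_n^l$, $|l|\le n$, be real orthonormal spherical harmonics and $P_n$ the Legendre polynomials. The addition theorem states that
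$$\sum_lY_n^l(\boldsymbol\xi)Y_n^l(\boldsymbol\eta)=\frac{2n+1}{4\pi}P_n(\boldsymbol\xi\cdot\boldsymbol\eta).$$
We write $\|\cdot\|$ for the norm of $L^2(\mathbb S^2)$ and $f_n$ for the component of $f$ of degree $n$. Further, let
$$\mathcal P_Nf=\sum_{n\le N}f_n,\qquad\Lambda^tf=\sum_n\bar n^tf_n,\qquad\|f\|_{H^t}=\|\Lambda^tf\|.$$
The operator $\mathcal Mf=\sum_n\hat{\mathcal M}(n)f_n$ is assumed to have a real symbol with
$$\hat{\mathcal M}(n)\ne0\ \text{ for all even } n,\qquad\lim_{n\to\infty}\bar n^\beta|\hat{\mathcal M}(n)|=\alpha>0,\qquad\beta\ge0.\tag{2.1}$$
By [10, Lemma 2.2], we have $(\beta,\alpha^2)=(\frac12,\frac2\pi)$ for $\mathcal F$ and $(\beta,\alpha^2)=(\frac52,32\pi)$ for $\mathcal C$. We also use the heat operator $\mathcal H_\lambda$ with symbol $\exp(-n(n+1)/\lambda^2)$, which is the convolution with a probability density.

We fix an integer $k\ge1$ and abbreviate
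$$r=k+\tfrac12,\qquad s=k+\tfrac32,\qquad\gamma=2\beta+2,\qquad b=2\,k!.$$
The constants in $\lesssim$ and $\asymp$ depend only on parameters that are held fixed. The sign $\simeq$ means that the quotient tends to one.

### 2.2 Superpositions of radial splines

**Definition 2.1.** For $z=(\boldsymbol\zeta,\theta)\in\mathbb S^2\times[0,\frac\pi2]$ let $\phi_z(\boldsymbol\xi)=(|\boldsymbol\zeta\cdot\boldsymbol\xi|-\cos\theta)_+^k$. We denote by $\|f\|_{\mathcal V}$ the least total variation of a signed measure $\mu$ with $f=\int\phi_z\,\mathrm d\mu(z)$, and set
$$\mathcal V(S)=\{f\mid\|f\|_{\mathcal V}\le S\},\qquad\|g\|_*=\sup_z|\langle g,\phi_z\rangle|.$$

The set $\mathcal V(S)$ is the closed convex hull of the functions $\pm S\phi_z$ in $C(\mathbb S^2)$, and it is compact. Clearly $|\langle f,g\rangle|\le\|f\|_{\mathcal V}\|g\|_*$. Since $\mathcal H_\lambda\phi_z$ is an average of splines, we have $\|\mathcal H_\lambda f\|_{\mathcal V}\le\|f\|_{\mathcal V}$.

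For real $\theta$ we define
$$a_n(\theta)=4\pi\bar n^s\int_{\cos\theta}^1(t-\cos\theta)^kP_n(t)\,\mathrm dt,\qquad Wg(\boldsymbol\zeta,\theta)=\sum_na_n(\theta)g_n(\boldsymbol\zeta).$$
The function $a_n$ is a nonzero even trigonometric polynomial of degree $n+k+1$. We regard $Wg$ as a function on $Z=\mathbb S^2\times[0,\pi]$. For $\theta\le\frac\pi2$, the Funk–Hecke formula gives
$$\langle\phi_z,Y_n^l\rangle=\bar n^{-s}a_n(\theta)Y_n^l(\boldsymbol\zeta),\qquad Wg(z)=\langle\Lambda^sg,\phi_z\rangle.\tag{2.2}$$
For an interval $J\subset[0,\frac\pi2]$ and $c\in L^2(\mathbb S^2\times J)$, put
$$W_J^*c=\Lambda^s\int_{\mathbb S^2\times J}c(z)\phi_z\,\mathrm dz .$$
Then
$$\|\Lambda^{-s}W_J^*c\|_{\mathcal V}\le\|c\|_{L^1},\qquad W_J^*Wg=\sum_nd_n(J)g_n,\qquad d_n(J)=\int_Ja_n(\theta)^2\,\mathrm d\theta.\tag{2.3}$$

**Lemma 2.2.** *Uniformly in $\theta\in[0,\pi]$,*
$$a_n(\theta)=\sqrt{8\pi}\,b\,\sin^r\theta\,\cos\left(\bar n\theta-\tfrac{s\pi}2\right)+O(1/\bar n).$$
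*Consequently, $d_n(J)=4\pi b^2\int_J\sin^{2r}\theta\,\mathrm d\theta+O(1/\bar n)$.*

*Proof.* Let $m=k+1$. We may assume $n>m$. The Rodrigues formulas for the Legendre and Jacobi polynomials give
$$\frac1{k!}\int_h^1(t-h)^kP_n(t)\,\mathrm dt=\frac{(n-m)!}{2^m\,n!}(1-h^2)^mP_{n-m}^{(m,m)}(h).\tag{2.4}$$
For $\sin\theta\ge1/n$, we have by [19, Theorem 8.21.13]
$$P_{n-m}^{(m,m)}(\cos\theta)=\frac{2^{m+1/2}}{\sqrt{\pi n}\,\sin^{m+1/2}\theta}\left(\cos\left(\bar n\theta-\tfrac{s\pi}2\right)+O\Big(\frac1{n\sin\theta}\Big)\right).$$
This yields the first claim in that range, because $r\ge1$. For $\sin\theta<1/n$, the bound $|P_{n-m}^{(m,m)}|\le\binom nm$ shows that (2.4) is $O(n^{-2m})=O(n^{-s-1})$. The asserted main term is $O(1/n)$ there as well. The formula for $d_n(J)$ follows by integrating the oscillating term by parts. ∎

Part (ii) of the next lemma follows an argument of Bach [1].

**Lemma 2.3.**

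(i) *For $f\in\mathcal V(S)$ we have $\|f_n\|^2\lesssim\bar n^{-2r-1}$ and $\|f_n\|_\infty\lesssim\bar n^{-r}$. In particular, the series for $\mathcal Mf$ converges uniformly.*

(ii) *Every even $f\in H^s$ satisfies $\|f\|_{\mathcal V}\lesssim\|f\|_{H^s}$.*

(iii) *Let $g$ be a polynomial of degree at most $N$, where $N\ge2$. Let $Z_\rho$ be the product of a $\rho$-net of $\mathbb S^2$ and a $\rho$-net of $[0,\pi]$. Then*
$$\big(1-(2N+k+1)\rho\big)\,\|\Lambda^sg\|_*\le\max_{Z_\rho}|Wg|.\tag{2.5}$$
*If the coefficients of $g$ are independent centered Gaussian variables whose variances depend only on the degree, then*
$$\mathbb E\|g\|_*\lesssim\sqrt{\log N}\,\big(\mathbb E\|g\|_{H^{-s}}^2\big)^{1/2}.\tag{2.6}$$

*Proof.* Part (i) follows from (2.2), the addition theorem and the uniform boundedness of the $a_n$.

For (ii), take $J=[0,\frac\pi2]$. The numbers $d_n(J)$ are positive and have a positive limit. The function $c=\sum_nd_n(J)^{-1}\bar n^sWf_n$ satisfies $\Lambda^{-s}W_J^*c=f$ and $\|c\|_{L^1}\lesssim\|c\|_{L^2}\lesssim\|f\|_{H^s}$.

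The function $Wg$ is a trigonometric polynomial of degree at most $N$ along every great circle, and an even one of degree at most $N+k+1$ in $\theta$. Bernstein's inequality gives
$$\|Wg\|_\infty\le\max_{Z_\rho}|Wg|+(2N+k+1)\rho\,\|Wg\|_\infty,$$
which implies (2.5). For (2.6), apply (2.5) to $\Lambda^{-s}g$ with a net of $O(N^3)$ points. Each value $W\Lambda^{-s}g(z)$ is Gaussian with variance $\lesssim\mathbb E\|g\|_{H^{-s}}^2$. ∎

The redundancy of the splines enters through a fourth moment estimate.

**Lemma 2.4.** *Let $\lambda\ge2$ and $0\le u_n\lesssim\lambda^{-1}(1+\bar n/\lambda)^{-1}$. Then the kernel*
$$K_u(z,z')=\frac1{4\pi}\sum_nu_n\,a_n(\theta)a_n(\theta')P_n(\boldsymbol\zeta\cdot\boldsymbol\zeta')$$
*satisfies $\|K_u\|_{L^4(Z\times Z)}\lesssim\lambda^{-3/4}(\log\lambda)^{1/4}$.*

*Proof.* For any sequence $(x_n)$ we have $\|\sum_nx_na_n\|_{L^4(0,\pi)}\lesssim\|x\|_{\ell^{4/3}}$. This follows from the Hausdorff–Young inequality for the main terms in Lemma 2.2 and from Hölder's inequality for the remainders. Moreover, the classical bound $|P_n(\cos t)|\le\min\{1,(n\sin t)^{-1/2}\}$ gives $\|P_n\|_{L^4(-1,1)}^4\lesssim\bar n^{-2}\log(n+2)$. We integrate first in $\theta$ and then use Minkowski's inequality in $L^3$ for the other variables. This gives
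$$\|K_u\|_{L^4}^{4/3}\lesssim\sum_nu_n^{4/3}\|P_n\|_{L^4}^{4/3}\lesssim\lambda^{-1}(\log\lambda)^{1/3}.\qquad∎$$

### 2.3 Gaussian polynomials

**Definition 2.5.** A *profile* is a continuous function $q\colon[0,\infty)\to[0,\infty)$, not identically zero, such that $xq(x)$ has bounded variation and $q(x)\lesssim(1+x)^{-2-\tau}$ for some $\tau\in(0,1]$. Fix a profile $q$ and a positive sequence $\kappa_n\to1$. Let $\lambda\to\infty$, and let $N=N(\lambda)$ satisfy $N/\lambda\to\infty$ and $\log N\lesssim\log\lambda$. The *Gaussian polynomial with profile $q$* is
$$G=\sum_{n\le N}\sum_l\sqrt{v_n}\,\chi_{n,l}Y_n^l .$$
Here the $\chi_{n,l}$ are independent standard normal variables, and $v_n$ is proportional to $\kappa_nq(\bar n/\lambda)$ and normalized by $\mathbb E\|G\|^2=1$.

Comparing sums with integrals, and recalling that $n$ is even, we obtain
$$\sum_{n\le N}(2n+1)\kappa_nq(\bar n/\lambda)\simeq\lambda^2\int_0^\infty xq(x)\,\mathrm dx,\qquad v_n\lesssim\lambda^{-2}(1+\bar n/\lambda)^{-2-\tau}.\tag{2.7}$$
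The field $WG$ has the covariance $K_u$ with $u_n=(2n+1)v_n$, and Lemma 2.4 applies to it. We denote the variance of $WG(z)$ by $b_\lambda(\theta)^2$ and put
$$T_\lambda=b\sqrt{2\log\lambda}.$$

**Lemma 2.6.** *There is a constant $C$ such that, uniformly in $\theta\in[0,\pi]$,*
$$\big|b_\lambda(\theta)^2-b^2\sin^{2r}\theta\big|\le\min\Big\{b^2,\frac C{\lambda|\cos\theta|}\Big\}+o(1).$$

*Proof.* We have $\sum_nu_n=1$ and $\sum_nu_n/\bar n\lesssim1/\lambda$. Hence Lemma 2.2 gives
$$b_\lambda(\theta)^2=b^2\sin^{2r}\theta\,\Big(1+\sum_nu_n\cos(2\bar n\theta-s\pi)\Big)+o(1).$$
The sum has modulus at most one. Replacing $\kappa_n$ by $1$ changes it by $o(1)$. After this replacement, the sequence $(u_n)$ has supremum and total variation $O(1/\lambda)$. Summation by parts then bounds the sum by $O(1/(\lambda|\sin2\theta|))$. ∎

A union bound over about $\lambda^3$ points would bound $WG$ by about $\sqrt3\,T_\lambda$. After a small modification of $G$, the level $T_\lambda$ suffices. The use of Šidák's inequality for such a purpose goes back to [8].

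**Lemma 2.7.** *Let $0<\delta<\frac14$ and $L=\lambda\log\lambda$. For large $\lambda$ there is a random polynomial $\tilde G$ of degree at most $L$, which is an odd function of $G$, such that*
$$\|\Lambda^s\tilde G\|_*\le(1+2\delta)T_\lambda\quad\text{and}\quad\mathbb E\|\mathcal P_LG-\tilde G\|^2\lesssim\lambda^{-\delta}.$$

*Proof.* Take a net $Z_\rho$ with $\rho=1/(L\log\lambda)$, equispaced in $\theta$, with $O(\lambda^3\log^6\lambda)$ points. Of these, $O(\lambda^2\log^7\lambda)$ lie in the strip $|\cos\theta|\le\lambda^{-1}\log\lambda$. Let
$$p_z=\mathbb P\big(|W\mathcal P_LG(z)|>(1+\delta)T_\lambda\big).$$
The variance of $W\mathcal P_LG(z)$ is at most $b_\lambda(\theta)^2$. By Lemma 2.6, we therefore have $p_z\le2\lambda^{-1-2\delta}$ outside the strip and $p_z\le2\lambda^{-1/2}$ inside it. Thus $\sum_{z\in Z_\rho}p_z\lesssim\lambda^{2-\delta}$.

Let $\chi$ be the vector of the $\chi_{n,l}$ with $n\le L$ and $v_n>0$. Let $B$ be the closed, symmetric, convex set of those vectors for which $\max_{Z_\rho}|W\mathcal P_LG|\le(1+\delta)T_\lambda$. By Šidák's inequality [17], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence
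$$\mathbb P(\chi\in B)\ge\prod_z(1-p_z)\ge\exp\Big(-2\sum_zp_z\Big).$$
Talagrand's transportation inequality [20], applied to the Gaussian measure conditioned on $B$, gives
$$\mathbb E\operatorname{dist}(\chi,B)^2\le2\log\frac1{\mathbb P(\chi\in B)}\lesssim\lambda^{2-\delta}.$$
We obtain $\tilde G$ from $\mathcal P_LG$ by replacing $\chi$ with its nearest point in $B$. This map is odd. The two claims follow from (2.5) and from $v_n\lesssim\lambda^{-2}$. ∎

**Theorem 2.8.** *A Gaussian polynomial as in Definition 2.5 satisfies*
$$\mathbb E\|\Lambda^{-s}G\|_{\mathcal V}\simeq\frac1{T_\lambda},\qquad\lambda\to\infty.$$

*Proof.* By (2.7), $\mathbb E\|G-\mathcal P_LG\|^2\to0$. Therefore Lemma 2.7 gives
$$1-o(1)=\mathbb E\langle G,\tilde G\rangle\le(1+2\delta)T_\lambda\,\mathbb E\|\Lambda^{-s}G\|_{\mathcal V}.$$
This proves the lower bound. For the upper bound, we place splines only where $U=WG$ is large.

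Fix $0<\delta<\frac14$ and a compact interval $J\subset(0,\frac\pi2)$ of positive length on which $\sin^r\theta\ge1-\delta$. Put $d=4\pi b^2\int_J\sin^{2r}\theta\,\mathrm d\theta$. With the standard normal density $\varphi$ and $t=\sqrt{2(1-\delta)\log\lambda}$, let
$$\eta(x)=\frac{\operatorname{sign}(x)\,\mathbf 1_{\{|x|>t\}}}{2\varphi(t)}.$$
For a standard normal variable $X$ we have
$$\mathbb E\,X\eta(X)=1,\qquad\mathbb E|\eta(X)|\le1/t,\qquad\mathbb E\,\eta(X)^2\lesssim\lambda^{1-\delta}.$$
On $\mathbb S^2\times J$ define $c(z)=b_\lambda(\theta)\,\eta\big(U(z)/b_\lambda(\theta)\big)$. Since $b_\lambda(\theta)\to b\sin^r\theta$ uniformly on $J$,
$$\frac{\mathbb E\|c\|_{L^1}}d\le\frac{4\pi}{dt}\int_Jb_\lambda(\theta)\,\mathrm d\theta\le\frac{1+o(1)}{(1-\delta)^{3/2}\,T_\lambda}.\tag{2.8}$$

Let $\lambda'=\lambda^{1+\delta/2}$, $\mathcal H=\mathcal H_{\lambda'}$ and $e=c-U$. We decompose
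$$G-d^{-1}\mathcal HW_J^*c=(G-\mathcal HG)+\mathcal H(G-d^{-1}W_J^*U)-d^{-1}\mathcal HW_J^*e.\tag{2.9}$$
By (2.7), the first term on the right has mean square norm at most
$$\sum_nu_n\min\{1,\bar n/\lambda'\}^4\lesssim\lambda^{-\tau\delta/2}.$$
By (2.3) and Lemma 2.2, that of the second term is $\lesssim\sum_nu_n\bar n^{-2}\lesssim\lambda^{-1}$.

For the third term, note that $\eta$ is odd and has first Hermite coefficient one. Hence the Hermite expansion of $\eta(x)-x$ contains only degrees at least three. If two jointly normal standard variables have correlation $\varrho$, their normalized Hermite polynomials of degree $j$ have covariance $\varrho^j$, and different degrees are uncorrelated. It follows that
$$|\mathbb E\,e(z)e(z')|\lesssim\lambda^{1-\delta}|K_u(z,z')|^3.$$
Put $u_n'=\lambda'^{-2}(2n+1)\exp(-2n(n+1)/\lambda'^2)$. This sequence satisfies the assumption of Lemma 2.4 with $\lambda'$ in place of $\lambda$. The addition theorem and Hölder's inequality give
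$$\begin{aligned}\mathbb E\|\mathcal HW_J^*e\|^2&=\lambda'^2\iint\mathbb E[e(z)e(z')]\,K_{u'}(z,z')\,\mathrm dz\,\mathrm dz'\\&\lesssim\lambda'^2\lambda^{1-\delta}\|K_u\|_{L^4}^3\|K_{u'}\|_{L^4}\\&\lesssim\lambda^{1-\delta}\lambda^{-9/4}\lambda'^{5/4}\log\lambda=\lambda^{-3\delta/8}\log\lambda.\end{aligned}$$
So the expected norm of (2.9) is bounded by a negative power of $\lambda$. By (2.3) and Lemma 2.3 (ii),
$$\|\Lambda^{-s}G\|_{\mathcal V}\le d^{-1}\|c\|_{L^1}+C\,\|G-d^{-1}\mathcal HW_J^*c\|.$$
Taking expectations, inserting (2.8), and letting first $\lambda\to\infty$ and then $\delta\to0$ completes the proof. ∎

## 3 Spherical Deconvolution

### 3.1 The minimax error

Let $S,\sigma>0$ be fixed and let $\mathcal M$ satisfy (2.1). We consider
$$R_M=\inf_{\boldsymbol\xi_1,\dots,\boldsymbol\xi_M}\ \inf_{\tilde f}\ \sup_{f\in\mathcal V(S)}\mathbb E\|\tilde f-f\|^2,$$
where $\tilde f$ is any measurable function of the data (1.1). We write $R_M^{\rm lin}$ if $\tilde f$ is required to be linear in the data. We write $R_M^{\rm seq}$ if $\tilde f$ is arbitrary and each node may depend on the preceding observations and on independent randomness. Thus $R_M^{\rm seq}\le R_M\le R_M^{\rm lin}$.

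The relevant noise levels are
$$\nu=\frac{4\pi\sigma^2}{\alpha^2M},\qquad\nu_n=\frac{4\pi\sigma^2}{M\hat{\mathcal M}(n)^2}=\nu\kappa_n\bar n^{2\beta},$$
where $\kappa_n\to1$ does not depend on $M$. If $x^{2\beta}h(x)$ is a profile, then (2.7) becomes
$$\sum_{n\le N}(2n+1)\nu_nh(\bar n/\lambda)\simeq\nu\lambda^\gamma\int_0^\infty x^{\gamma-1}h(x)\,\mathrm dx.\tag{3.1}$$

**Hyperinterpolation.** All our upper bounds use the nodes of [10, Theorem 3.10]. These form a spherical $2N$-design with $M\asymp N^2$, that is, the equal weight quadrature rule is exact up to degree $2N$. Such designs exist for all large $M$ by [2]. The unfiltered reconstruction is
$$y=\sum_{n\le N}\sum_l\Big(\frac{4\pi}{M\hat{\mathcal M}(n)}\sum_{m=1}^Mg_mY_n^l(\boldsymbol\xi_m)\Big)Y_n^l.$$
If the data come from $\mathcal P_Nf$, exactness gives $y=\mathcal P_Nf+\omega$, where $\omega$ has independent $\mathcal N(0,\nu_n)$ coefficients. The next lemma shows that the remaining part of $f$ is negligible.

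**Lemma 3.1.** *For such designs, uniformly in $f\in\mathcal V(S)$,*
$$\Delta^2:=\sigma^{-2}\sum_{m=1}^M|\mathcal M(f-\mathcal P_Nf)(\boldsymbol\xi_m)|^2\lesssim M^{-1/2}.$$
*Let $\mathcal E$ be a measurable map whose values are polynomials of degree at most $N$, with norm bounded independently of $M$. Then*
$$\mathbb E\|\mathcal E(y)-f\|^2\le(1+o(1))\,\mathbb E\|\mathcal E(\mathcal P_Nf+\omega)-\mathcal P_Nf\|^2+O(M^{-r}).$$

*Proof.* By [3, Theorem 2.1], exactness of degree $2N$ implies
$$M^{-1}\sum_m|p(\boldsymbol\xi_m)|^2\lesssim(N'/N)^2\|p\|^2$$
for all polynomials $p$ of degree at most $N'$, where $N'\ge N$. We apply this to the dyadic blocks of $\mathcal M(f-\mathcal P_Nf)$. Lemma 2.3 (i) and $r+\beta\ge\frac32$ give
$$\Delta\lesssim M^{1/2}\sum_{j\ge0}2^j(2^jN)^{-r-\beta}\lesssim M^{-1/4}.$$

The log-likelihood ratio of $f$ against $\mathcal P_Nf$ has the law $\mathcal N(\Delta^2/2,\Delta^2)$ under $f$. It therefore exceeds $M^{-1/8}$ with a probability smaller than any power of $1/M$. On this event we use the boundedness of the loss. On its complement we change the measure, at the cost of a factor $\exp(M^{-1/8})$. Finally, $f-\mathcal P_Nf$ is orthogonal to $\mathcal E(y)-\mathcal P_Nf$, and $\|f-\mathcal P_Nf\|^2\lesssim M^{-r}$. ∎

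### 3.2 Lower Bounds

We start with the Bayes risk of Gaussian priors, bounded in a way that does not depend on the nodes.

**Lemma 3.2.** *Let $F$ be a polynomial with independent $\mathcal N(0,p_n)$ coefficients, and let the data come from $F$. For every sequential choice of nodes and every estimator,*
$$\mathbb E\|\tilde f-F\|^2\ge\sum_n(2n+1)\frac{p_n\nu_n}{p_n+\nu_n}.$$

*Proof.* We omit the degrees with $p_n=0$. Given the past observations, the choice of the next node does not depend on $F$. Hence the posterior law is Gaussian with precision matrix
$$A=\operatorname{diag}(1/p_n)+\sigma^{-2}\sum_m\mathbf y_m\mathbf y_m^\top,\qquad\mathbf y_m=\big(\hat{\mathcal M}(n)Y_n^l(\boldsymbol\xi_m)\big)_{n,l}.$$
By the addition theorem, the diagonal entries of $A$ of degree $n$ have the average $1/p_n+1/\nu_n$. The posterior risk is at least $\operatorname{tr}A^{-1}\ge\sum_i1/A_{ii}$. The claim follows from the convexity of $1/x$. ∎

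Our main bound is expressed by
$$R_M^*=\frac1\gamma\Big(\frac{s\nu}{s+\gamma}\Big)^{\frac{2s}{2s+\gamma}}\big((2s+\gamma)S_M^2\big)^{\frac\gamma{2s+\gamma}},\qquad S_M^2=\frac{8(k!)^2S^2\log M}{2s+\gamma}.\tag{3.2}$$
This is Pinsker's formula for even functions, as in [10, Section 3.4], evaluated for the smoothness $s=k+\frac32$ and the radius $S_M$.

**Theorem 3.3.** *For every $k\ge1$ and every operator satisfying (2.1),*
$$R_M^{\rm seq}\ge(1-o(1))R_M^*,\qquad M\to\infty.$$

*Proof.* Fix $\delta\in(0,1)$ and define $\lambda$ by
$$\frac{s\,\nu\lambda^{2s+\gamma}}{(s+\gamma)(2s+\gamma)}=(1-\delta)^2S_M^2.$$
Then $\log\lambda\simeq\log M/(2s+\gamma)$, and hence $S_M\simeq ST_\lambda$. Let $F$ have Pinsker's variances $p_n=\nu_n\big((\lambda/\bar n)^s-1\big)_+$. By (3.1),
$$\mathbb E\|F\|_{H^s}^2\simeq\nu\lambda^{2s+\gamma}\int_0^1x^{\gamma+s-1}(1-x^s)\,\mathrm dx=(1-\delta)^2S_M^2.$$
After normalization, $\Lambda^sF$ is the Gaussian polynomial with profile $x^{2\beta+s}(1-x^s)_+$. Theorem 2.8 yields $\mathbb E\|F\|_{\mathcal V}\to(1-\delta)S$.

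By Lemma 2.3 (ii) and (2.7), $\|F\|_{\mathcal V}$ is a Lipschitz function of the standardized coefficients, with constant $O(\sqrt{\log\lambda}/\lambda)$. Gaussian concentration shows that $\mathbb P(F\notin\mathcal V(S))$ is smaller than any power of $1/M$.

Projecting onto $\mathcal V(S)$ does not increase the maximum risk, so we may assume $\tilde f\in\mathcal V(S)$. Then $\mathbb E\|\tilde f-F\|^4\lesssim\log^2M$. The Cauchy–Schwarz inequality, Lemma 3.2 and (3.1) give
$$\begin{aligned}\sup_{f\in\mathcal V(S)}\mathbb E\|\tilde f-f\|^2&\ge\mathbb E\|\tilde f-F\|^2-O(M^{-1})\\&\ge\sum_n(2n+1)\nu_n\big(1-(\bar n/\lambda)^s\big)_+-O(M^{-1})\simeq\frac{s\,\nu\lambda^\gamma}{\gamma(s+\gamma)}.\end{aligned}$$
The last expression equals $(1-\delta)^{2\gamma/(2s+\gamma)}R_M^*$, and $\delta$ was arbitrary. ∎

Stronger bounds hold for linear estimators and for strongly smoothing operators.

**Proposition 3.4.** *We have $R_M^{\rm lin}\gtrsim M^{-2r/(2r+\gamma)}$. If $\beta>r$, then $R_M\gtrsim(\log M/M)^{r/(r+\beta)}$.*

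*Proof.* Let $f=\pm S\phi_z$, with a random sign and $z$ uniform on $\mathbb S^2\times[0,\frac\pi2]$. By (2.2) and Lemma 2.2, its coefficients are centered and uncorrelated, with variances $p_n\asymp\bar n^{-2s}$. The average risk of a linear estimator $\mathcal E$ equals
$$\sum_{n,l}p_n\|Y_n^l-\mathcal E(\mathcal MY_n^l)\|^2+\mathbb E\|\mathcal E(\varepsilon)\|^2.$$
This is at least its average risk under the Gaussian prior with the variances $p_n$ for $n\le\tilde N:=M^{1/(2r+\gamma)}$ and zero otherwise. For these degrees $\nu_n\lesssim p_n$. So Lemma 3.2 gives the lower bound $\gtrsim\tilde N^\gamma/M$, which is the first claim.

For the second claim, let $\lambda=C_0(M/\log M)^{1/(2r+2\beta)}$ with a large constant $C_0$. Fix an integer $j>r+\beta$ and put
$$f_{\boldsymbol\zeta}=2^{-j}S\,(I-\mathcal H_\lambda)^j\phi_{(\boldsymbol\zeta,\pi/4)}\in\mathcal V(S).$$
By Lemma 2.2, $a_n(\frac\pi4)^2+a_{n+2}(\frac\pi4)^2$ has a positive limit. The symbol of $(I-\mathcal H_\lambda)^j$ is at most $\min\{1,\bar n/\lambda\}^{2j}$, and it is bounded away from zero for $n\ge\lambda$. Using $|P_n(\cos t)|\le(n\sin t)^{-1/2}$, we obtain
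$$\|f_{\boldsymbol\zeta}\|^2\asymp\lambda^{-2r},\qquad\|\mathcal Mf_{\boldsymbol\zeta}\|^2\lesssim\lambda^{-2r-2\beta},\qquad|\langle f_{\boldsymbol\zeta},f_{\boldsymbol\zeta'}\rangle|\lesssim\frac{\lambda^{-2r}}{\sqrt{\lambda\sin t}},$$
where $t$ is the angle between $\boldsymbol\zeta$ and $\boldsymbol\zeta'$.

Thus $K=\lfloor\sqrt\lambda\rfloor$ equispaced centers on a quarter of a great circle give functions with mutual distances $\gtrsim\lambda^{-r}$. Averaging over rotations, we can position the centers so that
$$\frac1K\sum_{\boldsymbol\zeta}\frac1{2\sigma^2}\sum_m|\mathcal Mf_{\boldsymbol\zeta}(\boldsymbol\xi_m)|^2\lesssim M\lambda^{-2r-2\beta}=C_0^{-2r-2\beta}\log M.$$
The left side bounds the mutual information between a uniformly chosen center and the data. It is at most $\frac14\log K$ if $C_0$ is large. Fano's inequality gives $R_M\gtrsim\lambda^{-2r}$. ∎

### 3.3 Upper Bounds

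We compare the mollifier estimator of [10, Definition 3.3],
$$\mathcal E^{\rm mol}(y)=\sum_{n\le\tilde N}\Big(1-\Big(\frac{\bar n}{\tilde N+\frac12}\Big)^s\Big)y_n,\qquad\tilde N=M^{1/(2r+\gamma)},$$
with the constrained least squares estimator
$$\mathcal E^{\rm pr}(y)=\operatorname*{arg\,min}_{p\in\mathcal P_{N_0}\mathcal V(S)}\|p-\mathcal P_{N_0}y\|,\qquad N_0=(M/\log M)^{1/(2r+2\beta)}.$$
Both $\tilde N$ and $N_0$ are smaller than $N$ for large $M$.

**Theorem 3.5.** *Let the nodes form a spherical $2N$-design with $M\asymp N^2$. Uniformly in $f\in\mathcal V(S)$, we have $\mathbb E\|\mathcal E^{\rm mol}(y)-f\|^2\lesssim M^{-2r/(2r+\gamma)}$ and*
$$\mathbb E\|\mathcal E^{\rm pr}(y)-f\|^2\lesssim\begin{cases}M^{-\frac{2s}{2s+\gamma}}(\log M)^{\frac\gamma{2s+\gamma}},&\beta<r,\\M^{-1/2}\log M,&\beta=r,\\(\log M/M)^{\frac r{r+\beta}},&\beta>r.\end{cases}$$
*Hence $\mathcal E^{\rm mol}$ attains the order of $R_M^{\rm lin}$, and $\mathcal E^{\rm pr}$ attains the order of $R_M$ if $\beta\ne r$.*

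*Proof.* By Lemma 2.3 (i), the squared smoothing error of $\mathcal E^{\rm mol}$ is
$$\lesssim\sum_n\min\{1,\bar n/\tilde N\}^{2s}\,\bar n^{-2r-1}\lesssim\tilde N^{-2r}.$$
Its variance is $\lesssim\tilde N^\gamma/M$. By Bessel's inequality for the discrete inner product, its squared aliasing error is $\lesssim\tilde N^{2\beta}\Delta^2/M$. This proves the first bound.

For $\mathcal E^{\rm pr}$, Lemma 3.1 allows us to assume $y=\mathcal P_Nf+\omega$. Put $e=\mathcal E^{\rm pr}(y)-\mathcal P_{N_0}f$. The projection property gives, for $0\le L\le N_0$,
$$\|e\|^2\le\langle\omega,e\rangle\le\|\mathcal P_L\omega\|\,\|e\|+2S\,\|(\mathcal P_{N_0}-\mathcal P_L)\omega\|_*.$$
Hence $\|e\|^2\le\|\mathcal P_L\omega\|^2+4S\|(\mathcal P_{N_0}-\mathcal P_L)\omega\|_*$. By (2.6) and Lemma 2.3 (i), the risk is
$$\lesssim\frac{(L+1)^\gamma}M+\Big(\frac{\log M}M\sum_{L<n\le N_0}\bar n^{2\beta-2r-1}\Big)^{1/2}+N_0^{-2r}.$$
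For $\beta\ge r$ we take $L=0$. For $\beta<r$ we take $L=(M\log M)^{1/(2s+\gamma)}$. Then the first two terms are $\lesssim L^\gamma/M$, and the third is smaller because $r/(r+\beta)>2s/(2s+\gamma)$. The statements on optimality follow from Theorem 3.3 and Proposition 3.4. ∎

### 3.4 Asymptotic constants

The upper bound in Pinsker's theorem comes from a linear estimator, which Proposition 3.4 rules out here. Instead, we bound the Bayes risk of every prior on $\mathcal V(S)$. We reveal the data continuously in time, as in Eldan's stochastic localization [6]. A large Bayes risk forces $f$ to be strongly correlated with a Gaussian polynomial built from the innovations, and Lemma 2.7 limits this correlation. Integrated Bayes risks have been compared with Gaussian widths, up to universal constants, by Zadik [22]. The first inequality in (3.3) below is a form of the single crossing property in [9].

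**Theorem 3.6.** *Let $\beta<k+\frac12$, so that $a=\gamma/(2s)<1$, and put*
$$\Theta(a)=\left(\frac{\Gamma(\frac32+a)\,\Gamma(1-a)}{\Gamma(\frac32)}\right)^{\frac1{1+a}}.$$
*Then, as $M\to\infty$,*
$$(1-o(1))R_M^*\le R_M^{\rm seq}\le R_M\le(\Theta(a)+o(1))R_M^*.$$
*The upper bound holds on every sequence of spherical $2N$-designs with $M\asymp N^2$.*

*Proof.* The lower bound is Theorem 3.3. By Lemma 3.1, it suffices to bound the minimax risk in the model $y=f+\omega$ with $f\in\mathcal P_N\mathcal V(S)$, since estimators can be projected onto this compact convex set. By the minimax theorem [11, Theorem 4.12], that risk is the supremum of the Bayes risks of priors on the set. We fix such a prior and $0<\delta<\frac14$. None of the error terms below depends on the prior.

*Step 1: continuous observation.* We index the coefficients by $i=(n,l)$ and put $\tilde\nu_i=(1+\delta)\nu_n$ and $\vartheta_i=\langle f,Y_n^l\rangle/\sqrt{\tilde\nu_i}$. With a Brownian motion $B$ independent of $f$, let
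$$X(t)=t\vartheta+B(t),\qquad0\le t\le1+\delta.$$
The endpoint $X(1+\delta)$ is sufficient for this process and equivalent to $y$. Let $\mathfrak F_t$ be the filtration of $X$, and set
$$m(t)=\mathbb E[\vartheta\mid\mathfrak F_t],\qquad e_i(t)=\mathbb E(\vartheta_i-m_i(t))^2,\qquad e_i=e_i(1+\delta)<1.$$
The Bayes risk is $\sum_i\tilde\nu_ie_i$.

For $t\in[\delta,1+\delta)$, write $u=1+\delta-t\in(0,1]$. The estimators $m_i(t)$ and $(X_i(1+\delta)-X_i(t))/u$ of $\vartheta_i$ have uncorrelated errors with mean squares $e_i(t)$ and $1/u$. Their best convex combination shows that $e_i\le e_i(t)/(1+ue_i(t))$. Since $e\mapsto e/(1-ue)$ is convex, we obtain for any $w_i\in(0,1)$
$$e_i(t)\ge\frac{e_i}{1-ue_i}\ge\frac{w_i}{1-uw_i}+\frac{e_i-w_i}{(1-uw_i)^2}.\tag{3.3}$$

*Step 2: the innovations.* We choose
$$w(x)=1-\frac{x^s}{\sqrt{1+x^{2s}}},\qquad x_i=\bar n/\lambda,\qquad w_i=w(x_i).$$
Since $\gamma<2s$, both $x^{2\beta}w$ and $q=x^{2\beta+2s}w^2/(1-w)$ are profiles. Let
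$$I_1=\int_0^\infty x^{\gamma-1}w\,\mathrm dx,\qquad I_2=\int_0^\infty x^{\gamma+2s-1}\frac{w^2}{1-w}\,\mathrm dx,$$
and define $\lambda$ by $\nu\lambda^{2s+\gamma}I_2=S_M^2$. As before, $S_M\simeq ST_\lambda$.

By the innovation theorem [13, Section 7.4], the process $\bar B(t)=X(t)-\int_0^tm(t')\,\mathrm dt'$ is a standard Brownian motion with respect to $\mathfrak F_t$. Hence the variables
$$V_i=2\tilde\nu_ix_i^{2s}\int_\delta^{1+\delta}\frac{w_i}{1-uw_i}\,\mathrm d\bar B_i(t)$$
are independent, centered and Gaussian, and they are independent of $\mathfrak F_\delta$. Our choice of $w$ gives
$$\int_0^1\frac{w_i^2\,\mathrm du}{(1-uw_i)^2}=\frac{w_i^2}{1-w_i},\qquad\int_0^1\frac{w_i\,\mathrm du}{(1-uw_i)^3}=\frac{(1-w_i)^{-2}-1}2=\frac1{2x_i^{2s}}.$$
We have $\mathrm d\bar B=(\vartheta-m)\,\mathrm dt+\mathrm dB$, and $B$ is independent of $\vartheta$. Together with (3.3), this yields
$$\mathbb E\,\vartheta_iV_i=2\tilde\nu_ix_i^{2s}\int_\delta^{1+\delta}\frac{w_i\,e_i(t)}{1-uw_i}\,\mathrm dt\ge2\tilde\nu_ix_i^{2s}\frac{w_i^2}{1-w_i}+\tilde\nu_i(e_i-w_i).$$

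Put $Q=\sum_i\tilde\nu_ix_i^{2s}w_i^2/(1-w_i)$. The variance of $V_i/\sqrt{\tilde\nu_i}$ is $4\tilde\nu_ix_i^{4s}w_i^2/(1-w_i)$. These variables are therefore the coefficients of $2\lambda^{-s}\sqrt Q\,\Lambda^sG$, where $G$ is a Gaussian polynomial with profile $q$. Summing over $i$, we arrive at
$$\sum_i\tilde\nu_ie_i\le\sum_i\tilde\nu_iw_i-2Q+2\lambda^{-s}\sqrt Q\;\mathbb E\langle f,\Lambda^sG\rangle.\tag{3.4}$$

*Step 3: the correlation.* With $L$ and $\tilde G$ from Lemma 2.7, write
$$G=\tilde G+(G-\mathcal P_LG)+D,\qquad D=\mathcal P_LG-\tilde G.$$
The first part contributes at most $(1+2\delta)ST_\lambda$ to $\mathbb E\langle f,\Lambda^sG\rangle$. The second part contributes $o(T_\lambda)$ by (2.6), since $\mathbb E\|G-\mathcal P_LG\|^2\to0$.

The third part $D$ is an odd function of $G$. It is therefore centered and independent of $\mathfrak F_\delta$. Let $f^0$ be the $\mathfrak F_\delta$-measurable polynomial with coefficients $\sqrt{\tilde\nu_i}\,X_i(\delta)/\delta$. The coefficients of $f-f^0$ have mean square $\tilde\nu_i/\delta$, so
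$$\mathbb E\langle f,\Lambda^sD\rangle=\mathbb E\langle\Lambda^s\mathcal P_L(f-f^0),D\rangle\lesssim(\nu L^{2s+\gamma})^{1/2}\lambda^{-\delta/2}.$$
This tends to zero, because $\nu L^{2s+\gamma}$ is bounded by a power of $\log\lambda$. Altogether,
$$\mathbb E\langle f,\Lambda^sG\rangle\le(1+2\delta+o(1))S_M.$$

*Step 4: the constant.* By (3.1) and the definition of $\lambda$,
$$\sum_i\tilde\nu_iw_i\simeq(1+\delta)\nu\lambda^\gamma I_1,\qquad Q\simeq(1+\delta)\nu\lambda^\gamma I_2,\qquad\lambda^{-s}S_M=(\nu\lambda^\gamma I_2)^{1/2}.$$
Thus the last two terms in (3.4) add up to at most $(O(\delta)+o(1))\nu\lambda^\gamma$. Since $\delta$ was arbitrary, $R_M\le(1+o(1))\nu\lambda^\gamma I_1$.

We integrate by parts, using $\mathrm d\big(w^2/(1-w)\big)=x^{-2s}\,\mathrm dw$, and substitute $c=x^s$. This gives
$$(2s+\gamma)I_2=-\int_0^\infty x^\gamma\,\mathrm dw=\gamma I_1=\int_0^\infty\frac{c^{2a}\,\mathrm dc}{(1+c^2)^{3/2}}=\frac{\Gamma(\frac12+a)\Gamma(1-a)}{\sqrt\pi}.$$
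Consequently, $\nu\lambda^\gamma I_1$ is the expression (3.2) with $s/(s+\gamma)=1/(1+2a)$ replaced by $\gamma I_1$. Its quotient by $R_M^*$ is $\big((1+2a)\gamma I_1\big)^{1/(1+a)}=\Theta(a)$. ∎

The estimator in Theorem 3.6 is obtained from the minimax theorem, and we do not claim this constant for $\mathcal E^{\rm pr}$. For a fixed operator, $\Theta(a)\to1$ as $k\to\infty$. Hence the lower bound of Theorem 3.3 cannot be multiplied by any constant larger than one that is independent of $k$.

**Application to the Funk–Radon and cosine transform.** For the quadratic splines of [10, Section 4.2] we have $r=\frac52$ and $s=\frac72$. The Funk–Radon transform has $\gamma=3$, $\nu=2\pi^2\sigma^2/M$ and $a=\frac37$, and
$$\Theta(\tfrac37)=\left(\frac{\Gamma(\frac{27}{14})\,\Gamma(\frac47)}{\Gamma(\frac32)}\right)^{7/10}=1.455\ldots$$
The cosine transform has $\beta=r$. The preceding results give the following.

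**Corollary 3.7.** *Let $k=2$. For the Funk–Radon transform,*
$$R_M^{\rm lin}\asymp M^{-5/8},\qquad R_M^{\rm seq}\asymp R_M\asymp M^{-7/10}(\log M)^{3/10},$$
*and (1.3) holds for both $R_M$ and $R_M^{\rm seq}$. For the cosine transform,*
$$R_M^{\rm lin}\asymp M^{-5/12},\qquad M^{-1/2}(\log M)^{1/2}\lesssim R_M^{\rm seq}\le R_M\lesssim M^{-1/2}\log M.$$

The experiments in [10] treat the test function as an element of $H^2$, which corresponds to the rates $M^{-4/7}$ and $M^{-4/11}$. On the spline class, retuning the mollifier raises these exponents to $\frac58$ and $\frac5{12}$, and no linear estimator with fixed nodes does better. Nonlinear estimators raise them to $\frac7{10}$ and $\frac12$, and no estimator and no choice of nodes can raise them further.
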